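# The Size of Convex Programs for Energy-Efficient Transmission with Non-FIFO Packets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packets with deadlines are sent over a time-invariant channel whose power is a strictly convex function of the rate. For First-In-First-Out (FIFO) packets, the minimum energy is the value of a convex program of linear size. The split and reorder process of Zhou and Liu keeps the size linear when one packet overtakes its predecessor. We determine how far this extends.

Fix the arrival instants and deadlines, and let the packet sizes enter as affine inputs. Allow any auxiliary variables, affine equations and convex constraints of bounded dimension. For $N$ packets, at most $k$ of which have an earlier deadline than their predecessor, the smallest such program has worst-case size $\Theta(N\alpha(N,k))$, where $\alpha$ is the inverse Ackermann function. Repeated splitting attains this bound, and no other formulation in the model beats it by more than a constant factor.

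For programs that must describe only feasible schedules, including a $(1+\varepsilon)$-optimal one, the worst-case size is $\Theta(N\alpha(\min\{N,1/\varepsilon\}))$ for power $r^\gamma$ with fixed $\gamma>1$. This lower bound also holds for the Shannon power function.

## I. Introduction

A transmitter saves energy by sending slowly, and deadlines limit how slowly it may send. The trade-off is usually written as a convex program in which the packet sizes appear linearly. Such a program can be given to a general solver, or placed inside a larger design problem in which the sizes are themselves variables. In both uses its size matters.

For FIFO packets, Zafer and Modiano [1] confine the departure curve between an arrival curve and a minimum departure curve, which takes $O(N)$ constraints. In [2], Zhou and Liu allow one packet to overtake its predecessor. They split the predecessor in two, so that one extra variable, the split factor, restores the FIFO form. They leave multiple non-FIFO packets as future work. Their sequel [3] treats arbitrary deadlines with one variable for each admissible packet–epoch pair, which can require order $N^2$ variables. The general problem is the speed scaling problem of Yao, Demers and Shenker [4].

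Two other lines of work bear on the size of these programs.

- Yao [5] and Alon and Schieber [6] showed how to build all intervals from a few stored ones. Chazelle and Rosenberg [7] proved that computing $m$ interval sums of $n$ semigroup elements can require $\Omega(n+m\alpha(m,n))$ additions. Repeated splitting is such a computation run backwards, so their bound limits that method. It does not limit a general program, which may subtract and whose variables need not represent sub-packets.
- General programs are studied through factorizations of slack matrices [8], [9]. The matrix that arises here is the edge versus stable set matrix of a bipartite graph. Aprile et al. [10] proved a superlinear bound for it when the graph comes from a projective plane. Those graphs do not arise from time windows.

To our knowledge, no superlinear lower bound was known for the scheduling problem, even for linear descriptions of the feasible schedules with auxiliary variables.

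We first combine the splitting of [2] with the interval construction of [5], [6] to obtain a program of size $O(N\alpha(N,k))$. Our main result is the matching lower bound for all programs with convex constraints of bounded dimension. It holds even if the program returns only the minimum energy and no schedule. The hard sequences follow the double recursion familiar from inverse-Ackermann bounds such as [7]. The new ingredient is a rank inequality, Lemma 4, which charges an arbitrary convex program for every step of that recursion. Finally, we treat approximate schedulers. All bounds concern the size of programs, not the running time of algorithms such as [4].

## II. System Model

### A. Data Flow Model

Packet $i$, $1\le i\le N$, has size $B_i\ge0$ and *window* $W_i=[t_{a,i},t_{d,i})$, where $t_{a,1}<\dots<t_{a,N}$. As in [2], Packet $i$ is *non-FIFO* if $t_{d,i}<t_{d,i-1}$. The arrival instants and deadlines cut the time horizon into fewer than $2N$ intervals, called *epochs*.

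An *allocation* $x$ specifies the amount $x_e$ of data sent in each epoch $e$. It is *feasible* for $B=(B_1,\dots,B_N)$ if there are $x_{i,e}\ge0$, zero unless $e\subseteq W_i$, with $\sum_e x_{i,e}=B_i$ and $\sum_i x_{i,e}=x_e$.

### B. Transmission Model

Rate $r$ costs power $f(r)$, where $f$ is increasing and strictly convex, and $f(0)=0$. Examples are the Shannon function $\sigma^2(2^{2r}-1)$ and $r^\gamma$ with $\gamma>1$. A constant rate is best within an epoch, so the energy of $x$ is $\sum_e|e|f(x_e/|e|)$. Let $E(B)$ be the least energy of a feasible allocation.

### C. Problem Formulation

**Definition 1.** A *program* for a sequence of windows has the input $B$, finitely many real variables $y$, an affine objective, any number of affine equations in $(B,y)$, and constraints
$$L_q(B,y)\in K_q,\qquad q=1,\dots,m .$$
Each $L_q$ is affine and each $K_q\subseteq\mathbb R^{d_q}$ is convex. These data may depend arbitrarily on the windows and on $f$, but not on $B$. The $N$ inequalities $B_i\ge0$ are always counted among the constraints.

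The *size* is $\sum_q d_q$ and the *width* is $\max_q d_q$. The program is *exact* if, for every $B\ge0$, its minimum over $y$ is attained and equals $E(B)$.

A linear inequality has $d_q=1$, however many variables it involves. Exponential cone constraints have $d_q=3$, and second-order cone constraints can be reduced to width 3 at a constant-factor cost in size. Some limit on the width is necessary, since the epigraph of $E$ is itself a convex set in $\mathbb R^{N+1}$.

Logarithms are to base 2. Put $A_1(j)=2^j$ for $j\ge0$. For $i\ge2$, put $A_i(0)=2$ and $A_i(j)=A_{i-1}(A_i(j-1))$. For $1\le k\le N$ and real $n\ge1$, define
$$\alpha(N,k)=\min\{i\ge1:A_i(\lfloor N/k\rfloor)\ge k\},\qquad \alpha(n)=\min\{i\ge1:A_i(1)\ge n\}.$$
Thus $\alpha(N,k)=1$ for $k\le N/\lceil\log N\rceil$, while $\alpha(N,k)\to\infty$ when $k$ is a fixed fraction of $N$.

The function $A_i(j)$ is strictly increasing in $j$ and nondecreasing in $i$. Also $A_3(1)=16$, and $A_{i+1}(j)\ge A_i(j+1)$ for $j\ge1$. Hence, for $i\ge2$ and $j\ge1$,
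$$A_{i+2}(j)\ge A_i(A_{i+1}(j))\ge A_i(j+15),\qquad A_{i+1}(1)\ge2^{A_i(1)}.\tag{1}$$

## III. The Proposed Split Strategy

### A. Split Families

We let sub-packets be split again, and we merge sub-packets that have the same window.

**Definition 2.** Given consecutive intervals called *atoms*, a *split family* is a finite set $\mathcal F$ of intervals. Each member is the disjoint union of two designated parts, and each part is a member or an atom. Unless stated otherwise, the atoms are the epochs.

Suppose that every window is a member or an epoch. Give each member $I$ a split factor $S_I$. The *load* $\lambda_I$ of a member or epoch $I$ is the total size of the packets with window $I$, plus what $I$ receives from larger members. A member passes $S_I$ to its left part and $\lambda_I-S_I$ to its right part. We impose
$$0\le S_I\le\lambda_I,\qquad I\in\mathcal F.\tag{2}$$

**Lemma 1.** *For every $B\ge0$, the epoch loads obtainable under (2) are exactly the feasible allocations. Hence there is an exact program of width 2 and size at most $2|\mathcal F|+5N$.*

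**Proof.** Data only moves from an interval to its subintervals, so the epoch loads are feasible. Conversely, given the amounts $x_{i,e}$, route each of them from $W_i$ down to $e$ through the parts containing $e$. This defines split factors satisfying (2). To obtain the program, add the two-dimensional constraints $u_e\ge|e|f(\lambda_e/|e|)$ and minimize $\sum_eu_e$. ∎

The next construction is due to [5], [6].

**Lemma 2.** *On $n\le A_i(j)$ atoms there is a split family with at most $2ijn$ members such that every interval of atoms is a disjoint union of at most $2i$ members or atoms.*

**Proof.** See Appendix A. ∎

### B. The Strategy with $k$ Non-FIFO Packets

**Theorem 1.** *Let $1\le k\le N$. Every sequence of $N$ packets with at most $k$ non-FIFO packets has an exact program of width 2 and size at most $(8\alpha(N,k)+21)N$.*

**Proof.** Put $i=\alpha(N,k)$ and $j=\lfloor N/k\rfloor$. Cut the horizon at the arrivals of the non-FIFO packets into at most $k+1$ *cells*. A window consists of its *head*, which is its intersection with the cell of its arrival, possibly followed by whole cells and a prefix of a cell.

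The heads within a cell $[c_0,c_*)$ are in FIFO order. Let $c_{s+1}$ be the right end of the first head that starts strictly after $c_s$, or $c_*$ if there is none. Continue until $c_*$ is reached. These points cut the cell into *segments*.

A head starting at $c_0$ ends by $c_1$. A head starting in $(c_s,c_{s+1}]$ ends in $[c_{s+1},c_{s+2}]$, where points beyond the last are read as $c_*$. So every head is a suffix of one segment followed by a prefix of the next, either of which may be empty.

Put into $\mathcal F$ all prefixes and suffixes of segments, and all prefixes of cells, that consist of two or more epochs. Each splits into a shorter one and an epoch. There are at most $6N$ of them.

Next apply Lemma 2, taking as atoms the cells other than the first. There are at most $k\le A_i(j)$ of these, so this adds at most $2ijk\le2iN$ members.

Every window is now a disjoint union of at most $2i+3$ members or epochs. Joining these from left to right adds at most $2i+2$ members per window. Thus $|\mathcal F|\le(4i+8)N$, and Lemma 1 applies. ∎

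## IV. The Optimality of the Proposed Strategy

**Theorem 2.** *For all $1\le k\le N$, there is a sequence of $N$ windows with at most $k$ non-FIFO packets for which every exact program of width at most $D$ has size at least*
$$\frac{N\,\alpha(N,k)}{192\log(2D)}.$$
*The same sequence works for every $f$ of Section II-B, and its $2N$ arrival instants and deadlines are distinct.*

The proof uses three lemmas.

### A. From Programs to Matrices

The first lemma is a form of the factorization principle of [8], [9].

**Lemma 3.** *Let $Z$ be defined by affine equations and convex constraints $L_q(w)\in K_q\subseteq\mathbb R^{d_q}$. Take finitely many affine functions $h_r$ that are nonnegative on $Z$ and all vanish at one point $w_0\in Z$. For any finite list of points $w_c\in Z$, the matrix $(h_r(w_c))$ is a sum over $q$ of entrywise nonnegative matrices, the $q$-th of rank at most $d_q$.*

**Proof.** See Appendix B. ∎

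**Definition 3.** A *factorization* of a nonnegative matrix $M$ is an expression $M=\sum_qF_qG_q$ in which every product $F_qG_q$ is entrywise nonnegative. The factors may have entries of either sign. Let $G_q$ have $d_q$ rows, and let $G$ be the matrix obtained by stacking all the $G_q$. The *cost* of the factorization is
$$\sum_q\psi(d_q)+\operatorname{rank}G,\qquad\text{where }\psi(d)=2d+\tfrac12d\log d,\quad\psi(0)=0 .$$
Let $\Phi(M)$ be the least cost of a factorization.

Deleting or repeating rows and columns does not increase $\Phi$. If $M$ is a sum of nonnegative matrices of ranks at most $d_q$, then
$$\Phi(M)\le\sum_q\omega(d_q),\qquad\text{where }\omega(d)=\psi(d)+d.\tag{3}$$
Note that $\omega(d)\le3d\log(2D)$ for $d\le D$.

The term $\operatorname{rank}G$ in the cost is what makes the following inequality work.

**Lemma 4.** *Let $M$ be a nonnegative matrix of the block form*
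$$M=\begin{pmatrix}X&0&*\\0&Y&YQ\\ *&PY&0\end{pmatrix},$$
*where the starred blocks are unrestricted. Then*
$$\Phi(M)\ge\Phi(X)+\Phi(Y)+\operatorname{rank}(PYQ).$$

**Proof.** See Appendix C. ∎

The third block row and column may be empty. Hence $\Phi$ of a block diagonal matrix is at least the sum of $\Phi$ over its blocks.

### B. The Hard Windows

**Definition 4.** A *pattern* $H$ is an ordered list of *slots* together with a multiset of windows, each a nonempty set of consecutive slots. A *cut* $(U,\mathcal S)$ consists of a set $U$ of slots and a collection $\mathcal S$ of windows contained in $U$.

The matrix $M_H$ has a row for every cut and a column for every pair $(J,t)$ of a window $J$ and a slot $t\in J$. Its entries are
$$\mathbf 1[t\in U]-\mathbf 1[J\in\mathcal S]\in\{0,1\}.\tag{4}$$

We construct patterns $H(i,j)$ in which some slots are marked as *ports*. Every window starts at a port, and exactly $j$ windows start at each port. Let $p(i,j)$ be the number of ports.

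1. $H(0,j)$ has two slots, both ports, with $j$ single-slot windows at each.
2. For $i\ge1$, $H(i,0)$ has four slots, all ports, and no windows.
3. For $i,j\ge1$, put $b=p(i,j-1)$ and take the *outer* pattern $H(i-1,b)$. Immediately before each outer port, insert an *inner* copy of $H(i,j-1)$. An outer window absorbs any copies inserted between its slots. Then extend the $b$ outer windows starting at each outer port to the left, one to each of the $b$ ports of the preceding copy. The ports of $H(i,j)$ are those of the inner copies.

**Lemma 5.** *The pattern $H(i,j)$ has at most $2p(i,j)$ slots, and*
$$\Phi(M_{H(i,j)})\ge i\,j\,p(i,j).$$
*For $i\ge2$ and $j\ge1$, we also have $64\,p(i,j)\le A_{i+2}(j)$.*

**Proof.** See Appendix D. ∎

### C. From Patterns to Packets

Let $H$ have $n$ slots and $s$ windows. Identify slot $t$ with the time interval $[2t-1,2t)$, for $1\le t\le n$. Call $[2t,2t+1)$, for $0\le t\le n$, a *gap*. The sequence $\mathcal P(H)$ has $s+2n+1$ packets of three kinds.

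- Each gap is the window of a *heartbeat*.
- Each window $J$ of $H$ gives a *data packet*, of size $B_J$. It arrives in the interior of the gap before $J$ and is due in the interior of the gap after $J$.
- Each slot $t$ gives a *filler*, of size $B_t$, placed like a data packet with window $\{t\}$.

Choose all instants distinct, and let packets arriving in the interior of the same gap arrive in the order of their deadlines. Then only heartbeats can be non-FIFO, and at most $n$ of them are.

Let $B^0$ give size 1 to all heartbeats and fillers, and size 0 to all data packets. For $t\in J$, obtain $B^{J,t}$ from $B^0$ by setting $B_t=0$ and $B_J=1$. Each of these inputs can be sent at constant rate 1, so its minimum energy is $(2n+1)f(1)$.

**Proof of Theorem 2.** Take an exact program for $\mathcal P(H)$. Add equations stating that every heartbeat has size 1, that the total size is $2n+1$, and that the objective equals $(2n+1)f(1)$. Let $Z$ be the resulting set of pairs $(B,y)$.

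If $(B,y)\in Z$, then $E(B)\le(2n+1)f(1)$. By strict convexity, an optimal allocation for $B$ has rate 1 throughout $[0,2n+1)$. The heartbeats then fill the gaps, so all other packets are sent within the slots. Therefore, for every cut,
$$h_{U,\mathcal S}(B):=\sum_{t\in U}(1-B_t)-\sum_{J\in\mathcal S}B_J\ \ge\ 0\quad\text{on }Z .$$

By exactness, $B^0$ and all the $B^{J,t}$ extend to points of $Z$. The function $h_{U,\mathcal S}$ vanishes at $B^0$, and its value at $B^{J,t}$ is (4). Lemma 3 and (3) give
$$3\log(2D)\sum_qd_q\ \ge\ \Phi(M_H).\tag{5}$$

Put $\alpha=\alpha(N,k)$. If $\alpha\le5$, the theorem holds for any FIFO sequence with distinct instants, because every program has size at least $N$. Otherwise put $i=\alpha-3$, $j=\lfloor N/k\rfloor$ and $p=p(i,j)$. Lemma 5 gives $64p\le A_{\alpha-1}(j)<k$.

Let $H$ consist of $c=\lfloor k/(8p)\rfloor$ copies of $H(i,j)$ side by side, so that $k/16\le cp\le k/8$. Then $\mathcal P(H)$ has at most $2cp\le k$ non-FIFO packets, and at most $6jcp\le N$ packets in all.

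Append later, separated windows until there are $N$ packets. Setting their sizes to zero turns an exact program for the padded sequence into one for $\mathcal P(H)$.

The matrix $M_H$ contains a block diagonal matrix with $c$ blocks $M_{H(i,j)}$. By Lemmas 4 and 5,
$$\Phi(M_H)\ge ijcp\ge\frac{ijk}{16}\ge\frac{iN}{32}\ge\frac{\alpha N}{64}.$$
Together with (5), this proves the theorem. ∎

In [3], a packet is called non-FIFO if its deadline precedes that of *any* earlier packet. The answer under that convention follows.

**Corollary.** *Fix $D\ge2$ and let $1\le k\le N$. If at most $k$ packets are non-FIFO in the sense of [3], the worst-case size of the smallest exact program of width at most $D$ is $\Theta(N+k\alpha(k))$.*

**Proof.** The remaining packets are FIFO, so the segment construction in Theorem 1 serves them with $O(N)$ members. The proof of Theorem 1 serves the non-FIFO packets with $O(k\alpha(k))$ members over their own epochs. Prefixes build those epochs from the true ones with $O(N)$ more members.

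For the lower bound, pad the $k$-packet sequence given by Theorem 2 for $N=k$, and recall that the size is always at least $N$. ∎

## V. Approximate Scheduler

We now show that the lower bound does not depend on exact optimality.

An *$\varepsilon$-scheduler* is a program without an objective, together with an affine map $x(B,y)$. For every $B\ge0$, each feasible $y$ must give an allocation $x(B,y)$ feasible for $B$. Some feasible $y$ must give energy at most $(1+\varepsilon)E(B)$. Minimizing energy over its feasible set thus yields a $(1+\varepsilon)$-optimal schedule.

**Theorem 3.** *Fix $D\ge1$ and $f(r)=r^\gamma$ with $\gamma>1$. For $0<\varepsilon\le1/2$, the worst-case size, over all sequences of $N$ windows, of the smallest $\varepsilon$-scheduler of width at most $D$ is*
$$\Theta\big(N\,\alpha(\min\{N,1/\varepsilon\})\big).$$
*The lower bound holds for every fixed $f$ of Section II-B that is twice continuously differentiable near 1 with $f''(1)>0$, including the Shannon function. The constants depend only on $f$ and $D$.*

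**Proof.** See Appendix E. ∎

For $f(r)=r^\gamma$, every fixed accuracy can therefore be reached at linear size. No error that tends to zero with $N$ can, however slowly it does so.

## VI. Conclusion

We determined, up to constant factors, the worst-case size of bounded-width convex programs that compute the minimum energy from the packet sizes. The linear size obtained in [2] extends to $k$ non-FIFO packets exactly when $\alpha(N,k)$ stays bounded. For every $k$, repeated splitting has optimal worst-case order in this model.

Since $\alpha(N)\le4$ for every practical $N$, the programs of Theorem 1 are small in practice, and the obstruction is asymptotic. Two questions remain open. The first is whether large semidefinite constraints help. The second is whether the feasible allocations for one fixed size vector always have a description of linear size.

## Appendix A: Proof of Lemma 2

We use induction on $i$, and for fixed $i$ on $j$. If $j=0$, there are at most two atoms and the empty family works.

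Otherwise, cut the atoms into blocks of $b=A_i(j-1)$ atoms, the last possibly shorter. Apply the case $(i,j-1)$ within each block, using at most $2i(j-1)n$ members in total. Add all prefixes and suffixes of blocks, which are at most $2n$ members. If $i=1$, there are at most two blocks and we are done.

If $i\ge2$, the number of full blocks is $\lfloor n/b\rfloor\le n\le A_{i-1}(b)$. Apply the case $(i-1,b)$ with these blocks as atoms. This adds at most $2(i-1)b\lfloor n/b\rfloor\le2(i-1)n$ members, for a total of at most $2ijn$. An interval meeting several blocks consists of a suffix, at most $2(i-1)$ pieces made of full blocks, and a prefix. ∎

## Appendix B: Proof of Lemma 3

Translate so that $w_0=0$, and translate each $K_q$ so that $L_q$ is linear. Work in the span $V$ of $Z$, on which the equations hold identically. Replace $K_q$ by its convex subset $L_q(Z)$. With $L=(L_q)_q$ and $K=\prod_qK_q$, we still have $Z=\{w\in V:Lw\in K\}$.

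We use two standard facts about convex sets [11, Theorems 6.6 and 23.9]. A linear map sends the relative interior of a convex set onto the relative interior of its image. If the range of $L$ meets the relative interior of $K$, then the normal cone of $L^{-1}(K)$ at $w$ is the image under $L^{\mathsf T}$ of the normal cone of $K$ at $Lw$.

By the first fact, $L$ sends a relative interior point of $Z$ into the relative interior of $K$. So the second fact applies. The linear function $-h_r$ lies in the normal cone of $Z$ at 0, and the normal cone of a product is the product of the normal cones. Hence
$$h_r(w)=\sum_q\langle\varphi_{q,r},L_qw\rangle\qquad(w\in V),$$
where $\varphi_{q,r}\in\mathbb R^{d_q}$ is nonnegative as a functional on $K_q$. For each $q$, the matrix $(\langle\varphi_{q,r},L_qw_c\rangle)_{r,c}$ is nonnegative and has rank at most $d_q$. ∎

## Appendix C: Proof of Lemma 4

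Fix a factorization of $M$. Subscripts $1,2,3$ denote block rows of $F$ and block columns of $G$.

*Step 1: separating each term.* Consider one term $T=F_qG_q$, and drop the index $q$ from its factors. Since all terms are nonnegative, $T_{12}$, $T_{21}$ and $T_{33}$ vanish.

Let $a_q=\operatorname{rank}T_{11}$ and $b_q=\operatorname{rank}T_{22}$. Choose nonsingular submatrices of these orders in $T_{11}$ and $T_{22}$. Together they form a nonsingular block diagonal submatrix of $T$. Therefore
$$\mathbb R^{d_q}=V^X\oplus V^Y\oplus V^0 .$$
Here $V^X$ and $V^Y$ are spanned by the chosen columns of $G_1$ and $G_2$, respectively. The space $V^0$ is the common kernel of the chosen rows of $F$, and has dimension $z_q=d_q-a_q-b_q$.

Change basis accordingly, which does not alter the cost, and mark the three components by superscripts.

Since $T_{21}=0$, the rows of $F_2$ vanish on $V^X$. Since $T_{12}=0$, the chosen rows of $F_1$ annihilate every column of $G_2$. These rows vanish on $V^Y\oplus V^0$ and are jointly injective on $V^X$. This and the symmetric argument give
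$$F_2^X=0,\qquad G_2^X=0,\qquad F_1^Y=0,\qquad G_1^Y=0.\tag{6}$$

Next we show that $F_2^0G_2^0=0$. The $V^Y$-component of a column of $G_2$ is a combination of the chosen columns. So every column of $F_2^0G_2^0=T_{22}-F_2^YG_2^Y$ lies in the column space of $T_{22}$. It also vanishes on the chosen rows, and restriction to those rows is injective on that column space. Hence $T_{22}=F_2^YG_2^Y$. In the same way, $T_{11}=F_1^XG_1^X$.

*Step 2: comparing costs.* From now on, let the symbols denote the factors concatenated over all $q$. By Step 1, $F_1^XG_1^X$ and $F_2^YG_2^Y$ are factorizations of $X$ and $Y$, with dimensions $a_q$ and $b_q$. Put
$$\delta=\operatorname{rank}\,(G_2^Y\ \ G_3^Y)-\operatorname{rank}G_2^Y .$$
Since $G_1^Y=0$,
$$\operatorname{rank}G\ge\operatorname{rank}G_1^X+\operatorname{rank}G_2^Y+\delta .$$

Concavity of the binary entropy gives $(u+v)\log(u+v)\ge u\log u+v\log v+2\min\{u,v\}$. Taking $u=b_q$ and $v=a_q+z_q$, we get
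$$\psi(d_q)\ge\psi(a_q)+\psi(b_q)+2z_q+\min\{b_q,a_q+z_q\}.$$
The factorization of $M$ therefore costs at least $\Phi(X)+\Phi(Y)+R$, where
$$R=\delta+2\sum_qz_q+\sum_q\min\{b_q,a_q+z_q\}.$$

*Step 3: bounding the rank.* Write $G_3^Y=G_2^Y\Lambda+\Delta$ with $\operatorname{rank}\Delta=\delta$. By (6), the blocks $M_{23}$ and $M_{32}$ are
$$YQ=Y\Lambda+F_2^Y\Delta+F_2^0G_3^0,\qquad PY=F_3^YG_2^Y+F_3^0G_2^0 .$$
Multiply the first identity by $P$ and substitute the second:
$$PYQ=F_3^YG_3^Y+(PF_2^Y-F_3^Y)\Delta+F_3^0G_2^0\Lambda+PF_2^0G_3^0 .$$
The last three summands have total rank at most $\delta+2\sum_qz_q$.

The contribution of term $q$ to $F_3^YG_3^Y$ has rank at most $b_q$. Because $T_{33}=0$, it is also the negative of that term's contribution to $F_3^XG_3^X+F_3^0G_3^0$. So it has rank at most $a_q+z_q$ as well. Hence $\operatorname{rank}(PYQ)\le R$. ∎

## Appendix D: Proof of Lemma 5

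*Counting.* For $i,j\ge1$ and $b=p(i,j-1)$, we have $p(i,j)=b\,p(i-1,b)\ge2b$. Hence $p(i,j)\ge2^{j+2}$ for $i\ge1$, with equality for $i=1$.

Let $\nu(i,j)$ be the ratio of slots to ports. It equals 1 in the base cases, and
$$\nu(i,j)=\nu(i,j-1)+\nu(i-1,b)/b .$$
By induction on $i$, the last summand is at most $2/2^{j+1}=2^{-j}$. So $\nu(i,j)\le2$.

We claim that $64p(i,j)\le A_i(j+8)$ for $i\ge1$. This is immediate if $i=1$ or $j=0$. Otherwise $p(i,j)\le2^bp(i-1,b)\le p(i-1,2b)$, and induction gives
$$64p(i,j)\le A_{i-1}(2b+8)\le A_{i-1}(64b)\le A_{i-1}(A_i(j+7))=A_i(j+8).$$
The stated bound on $p(i,j)$ follows from (1).

*The bound on $\Phi$.* It is trivial if $i=0$ or $j=0$. Otherwise, for an outer window $J$, let $o(J)$ be its first outer slot and $\ell(J)$ its first slot after extension. The slots $\ell(J)$ are distinct. Select three groups of rows and columns of $M_{H(i,j)}$.

1. Take all cuts and all columns of each individual inner copy.
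2. Take each cut $(U,\mathcal S)$ of the outer pattern. Enlarge it by all slots and all windows of the copies immediately preceding the outer ports in $U$. This is a cut of $H(i,j)$, since the extended windows of $\mathcal S$ gain slots only in those copies. As columns, take the pairs $(J,t)$ with $J$ and $t$ both outer.
3. For each outer window $J$, take the cut consisting of all slots after $\ell(J)$ and all windows starting after $\ell(J)$. Take also the column $(J,\ell(J))$.

We check the form required by Lemma 4, using (4).

- Block $(1,1)$ is a block diagonal matrix $X$ with $p(i-1,b)$ blocks $M_{H(i,j-1)}$. Block $(2,2)$ is $Y=M_{H(i-1,b)}$.
- Block $(1,2)$ is zero, because an inner cut contains no outer slot or window.
- Block $(2,1)$ is zero, because an enlarged cut contains either all slots and windows of a copy or none of them.
- Block $(3,3)$ is zero, because in row $J$ and column $J'$ both indicators equal $\mathbf 1[\ell(J')>\ell(J)]$.
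- On the rows of group 2, column $(J,\ell(J))$ equals column $(J,o(J))$. So block $(2,3)$ is $YQ$, where $Q$ selects the columns $(J,o(J))$.
- On the columns of group 2, row $J$ of group 3 equals the row of an outer cut. That cut consists of the outer slots after $\ell(J)$ and the outer windows $J'$ with $\ell(J')>\ell(J)$. So block $(3,2)$ is $PY$, where $P$ selects these cuts.

Finally,
$$(PYQ)_{J,J'}=\mathbf 1[o(J')>\ell(J)]-\mathbf 1[\ell(J')>\ell(J)]=\mathbf 1[\ell(J')\le\ell(J)<o(J')].$$
When the outer windows are ordered by $\ell$, this matrix is triangular with unit diagonal. Its rank is the number of outer windows, namely $b\,p(i-1,b)=p(i,j)$. Lemma 4 and induction now give
$$\Phi(M_{H(i,j)})\ge\big(i(j-1)+(i-1)+1\big)\,p(i,j)=ij\,p(i,j).\qquad∎$$

## Appendix E: Proof of Theorem 3

### 1) Upper bound

If $N\le1/\varepsilon$, use the linear constraints (2) for the family in Theorem 1 with $k=N$. Otherwise we use standard dyadic rounding.

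Choose an integer $g=\log(1/\varepsilon)+O(1)$ with $g\ge2$, such that $\kappa=1+2^{2-g}$ satisfies $\kappa^{\gamma-1}\le1+\varepsilon$. Shrink each window $W$ of length in $[2^s,2^{s+1})$ to its largest subinterval $W'$ with endpoints in $2^{s-g}\mathbb Z$.

Dilating $W'$ about its center by $\kappa$ covers $W$. The dilation of $W'$ also lies in the $\kappa$-dilation of any interval containing $W'$. Applying this to connected components gives $|\bigcup W|\le\kappa|\bigcup W'|$ for every set of packets.

Let $\tau_W$ be the time an optimal schedule spends on the packet with window $W$. The times $\tau_W/\kappa$ satisfy Hall's condition for the shrunken windows, so they can be scheduled there. Send each packet at a constant rate. By Jensen's inequality, the energy is at most $\kappa^{\gamma-1}E(B)$.

It remains to build a split family for the shrunken windows. Put $W'$ in *band* $u\in\mathbb Z$ if $ug\le s<(u+1)g$. The *frames* of band $u$ are the dyadic intervals of length $2^{(u+1)g}$. They cut each window of that band into at most two parts, whose endpoints are multiples of $2^{(u-1)g}$.

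In a frame containing $m\ge1$ parts, these endpoints define at most $\min\{2m+1,4^g\}$ atoms. Apply Lemma 2 with $j=1$ and $i=\alpha(4^g)$, and join the pieces of each part. This builds the parts from the atoms with $O(m\alpha(4^g))$ members. Joining the parts into windows takes at most $N$ more.

There are $O(N)$ atoms in all. Refine the epochs by their endpoints. Atoms from bands of equal parity are nested or disjoint, because all endpoints in bands $u+2$ and higher are frame boundaries of band $u$. Refining the two resulting forests into binary forests builds all atoms from the refined epochs with $O(N)$ members.

Impose (2), and let $x_e$ be the total load of the refined epochs in $e$. Averaging the rate over $e$ does not increase the energy. By Lemma 1, this is an $\varepsilon$-scheduler of width 1. By (1), its size is $O(N\alpha(4^g))=O(N\alpha(1/\varepsilon))$.

### 2) Stability of the matrix bound

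Let $i\ge2$, $H=H(i,1)$ and $p=p(i,1)$. The recursion gives $p\ge4^i$. We claim that there is an absolute constant $C$ with the following property. If a matrix is entrywise within
$$\eta_p=2^{-2^{2^{Cp}}}$$
of $M_H$, and is a sum of nonnegative matrices of ranks $e_q$, then $\sum_q\omega(e_q)\ge ip$.

Fix positive integers $e_q$ with $\sum_q\omega(e_q)<ip$. The set of sums of nonnegative matrices of ranks at most $e_q$ is closed, because each summand is bounded by the sum. By (3) and Lemma 5, this set does not contain $M_H$. Its entrywise distance $\theta$ from $M_H$ is therefore positive.

The matrix $M_H$ has at most $2^{3p}$ rows and $2p^2$ columns, and $\sum_qe_q\le p^2$. So the statement $\eta\ge\theta$ is an existential formula in the $v=2^{O(p)}$ entries of the factors. Its polynomials have degree at most 2 and coefficients in $\{0,\pm1\}$.

By quantifier elimination [12, Chapter 14], such a formula is equivalent to a Boolean combination of sign conditions on integer polynomials in $\eta$ whose coefficients have $2^{O(v)}$ bits. The boundary point $\theta$ must be a root of one of the nonzero polynomials. Cauchy's root bound gives $\theta\ge2^{-2^{O(v)}}$, which exceeds $\eta_p$ for a suitable $C$. This proves the claim.

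### 3) Lower bound

Put $m=\min\{N,1/\varepsilon\}$ and $i=\alpha(m)-c_0$, where $c_0$ is a large constant depending on $f$. If $\alpha(m)<2c_0$, the trivial bound $N$ suffices.

Otherwise, take $H$ and $p$ as above. By Lemma 5 and (1), applying $z\mapsto2^z$ to $p$ a total of $c_0-3$ times gives a number below $m$. So $c_0$ can be chosen to ensure both $6p\le N$ and $C_fp\sqrt\varepsilon\le\eta_p$, for the constant $C_f$ below.

The sequence $\mathcal P(H)$ has at most $6p$ packets and duration $T\le5p$. Take $c=\lfloor N/(6p)\rfloor$ translates of it, separated in time, and pad to $N$ packets. Let $Z$ be the feasible set of an $\varepsilon$-scheduler for this sequence.

*Rows.* For each translate and each cut $(U,\mathcal S)$, let $\hat U$ be the union of the slots in $U$ and all gaps of that translate. Let $h$ be the data allocated to $\hat U$, minus the sizes of that translate's heartbeats, its fillers in $U$, and its data packets in $\mathcal S$. All these packets have windows inside $\hat U$, so $h\ge0$ on $Z$. Every such $h$ vanishes at any point of $Z$ with $B=0$.

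*Columns.* For each translate and each pair $(J,t)$, use the sizes $B^{J,t}$ in that translate and zero elsewhere. Choose a point of $Z$ with these sizes and energy at most $(1+\varepsilon)Tf(1)$. The rows of all other translates vanish at this point.

Within the translate, the rate $r$ has mean 1. The assumptions on $f$ give a constant $\mu>0$ with
$$f(r)-f(1)-f'(1)(r-1)\ge\mu\min\{(r-1)^2,|r-1|\}.$$
The left side integrates to at most $\varepsilon Tf(1)$. By the Cauchy–Schwarz inequality, $\int|r-1|\le C_fp\sqrt\varepsilon$ for a constant $C_f$. At rate exactly 1, the value of $h$ would be (4).

The resulting matrix is thus block diagonal, with $c$ blocks that are each within $\eta_p$ of $M_H$. By Lemma 3, it is a sum of nonnegative matrices of ranks at most $d_q$. Each summand is block diagonal too, so its rank is the sum of the ranks of its blocks. Since $\omega$ is increasing and superadditive, part 2 gives
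$$3\log(2D)\sum_qd_q\ \ge\ \sum_q\omega(d_q)\ \ge\ c\,i\,p\ \ge\ \frac{iN}{12}\ \ge\ \frac{N\alpha(m)}{24}.\qquad∎$$
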